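# The minimax excess risk of causal effect estimators for discrete v-structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuipers and Moffa (2025) found that two causal effect estimators for a binary v-structure can be combined, with a weight depending on the unknown probability tables, to move the variance towards their covariance. We determine how close any estimator can come, in the worst case, to the underlying efficiency bound. Let a fair coin assign the treatment in a sample of size $N$. Let the other parent of the binary outcome have $K=o(N)$ levels, each with probability at least a constant multiple of $1/K$. The smallest worst-case excess mean squared error is then asymptotically $K/N^2$ for unbiased estimators and $(\sqrt{K+1}-1)^2/N^2$ for arbitrary ones. For $K=2$, the worst-case excess of the optimal combination can therefore be divided by $2+\sqrt3$, and by no more. We also obtain the constants for any known treatment probability. Under balanced block randomisation with fixed $K\ge2$, the analogous constant $(\sqrt K-1)^2$ holds for arbitrarily small lower bounds on the level probabilities exactly when $K\ge9$.

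## 1 Recap

We have $N$ independent observations from the DAG $X\to Y\leftarrow Z$. Both $X$ and $Y$ are binary and $Z$ has $K$ levels, so that $K=2$ is the case of Kuipers and Moffa (2022, 2025). The treatment probability $\xi\in(0,1)$ is fixed and known. We write $\xi_1=\xi$, $\xi_0=1-\xi$ and
$$\pi_z=p(Z=z),\qquad \mu_{xz}=p(Y=1\mid X=x,Z=z),\qquad v_{xz}=\mu_{xz}(1-\mu_{xz}).$$
The tables $\theta=(\pi,\mu)$ range over a compact set $\Theta$, a simplex times a cube. The causal effect is $\tau=\sum_z\pi_z\tau_z$, where $\tau_z=\mu_{1z}-\mu_{0z}$.

Let $N^x$, $n_z$ and $n_{xz}$ count the observations in an arm, a level and a cell. The raw estimator $R$ is the difference between the mean outcomes of the two arms. The marginalised estimator is
$$M=\frac1N\sum_{z:\,n_z>0}n_z\hat\tau_z,$$
where $\hat\tau_z$ is the difference between the two cell means at level $z$. To handle empty cells, we set their means to $0$ and divide every cell mean by $p(n_{xz}>0\mid n_z)$. This makes $\hat\tau_z$ unbiased given the values of $Z$. For fixed $K$, with the $\pi_z$ bounded below, the convention has an exponentially small effect.

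Kuipers and Moffa (2025) considered $P(\alpha)=\alpha R+(1-\alpha)M$. At the best weight $\alpha^*$, which depends on $\theta$,
$$V[P(\alpha^*)]=V[M]-\frac{(V[M]-C[R,M])^2}{V[R]+V[M]-2C[R,M]}.\tag{1}$$

The covariance has a simple meaning. Ignore empty cells for the moment. Given all values of $X$ and $Z$, the covariance of $R$ and $M$ is $\sum_{x,z}n_zv_{xz}/(NN^x)$. Given only $X$, their conditional means have covariance $V[\tau_Z]/N$. When $N^1=\xi N$ is fixed, $C[R,M]$ is therefore $\sigma^2/N$, where
$$\sigma^2=\sum_z\pi_z\left[\frac{v_{1z}}{\xi_1}+\frac{v_{0z}}{\xi_0}+(\tau_z-\tau)^2\right].$$
When $X$ is random it is $\sigma^2/N+O(N^{-2})$. The quantity $\sigma^2/N$ is the efficiency bound (Hahn, 1998).

## 2 The excess risk

At each single $\theta$, some unbiased estimator tuned to $\theta$ has variance exactly $\sigma^2/N$ (Section 3). We ask how close one estimator can stay to this value for all tables at once. Define the scaled excess risk
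$$e(T,\theta)=N^2\left(E_\theta[(T-\tau)^2]-\frac{\sigma^2}{N}\right).$$
Fix $c\in(0,1)$ and let $\Theta_c$ be the set of tables with every $\pi_z\ge c/K$. Unless $K$ is said to be fixed, constants in $O(\cdot)$ depend only on $\xi$ and $c$.

For a bounded function $w$ on the real line, let
$$\mathcal L[w]=\sup\left\{\int\left(w\chi^2-4\chi'^2\right)\mathrm dt\ :\ \int\chi^2\,\mathrm dt=1\right\}.$$
The supremum is over smooth, compactly supported $\chi$, or equivalently over $H^1(\mathbb R)$. Set
$$g(t)=\sum_{x=0}^1\frac{1-\xi_x}{4\xi_x^2}\operatorname{sech}^2\!\left(\frac t{2\xi_x}\right),\qquad\Lambda_K=\mathcal L[Kg].$$

**Theorem 1.** *Let $N\to\infty$ with $K/N\to0$, where $K$ may be fixed or grow. Then*
$$\inf_T\sup_{\Theta_c}e(T,\theta)\sim\Lambda_K,\qquad\inf_{T\text{ unbiased}}\ \sup_{\Theta_c}e(T,\theta)\sim Kg(0),$$
*and $0<\Lambda_K<Kg(0)$. For fixed $K\ge2$, the optimal combination satisfies*
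$$\sup_{\Theta_c}\left(N^2V[P(\alpha^*)]-N\sigma^2\right)\to Kg(0).$$

For a fair coin, both the constant and an optimal estimator are explicit.

**Theorem 2.** *If $\xi=\frac12$, then $g(0)=1$ and $\Lambda_K=(\sqrt{K+1}-1)^2$. The estimator*
$$S=\frac1N\sum_{z:\,n_z>0}\left(n_z-\frac1{1+\sqrt{K+1}}\right)\hat\tau_z$$
*has $\sup_{\Theta_c}e(S,\theta)\le\Lambda_K+O(K^2/N)$.*

In the binary v-structure with $\xi=\frac12$, the limiting worst-case excess is thus $2$ for $P(\alpha^*)$, even with $\alpha^*$ known. For $S$ it is $4-2\sqrt3\approx0.536$, and no estimator does better.

Among unbiased estimators, combining adjusted and unadjusted estimates helps at the next order. Here we need no condition on $\pi$.

**Theorem 3.** *Let $\xi=\frac12$. The estimator $U$ of Section 5 is unbiased and has $V[U]\le\sigma^2/N+K/N^2$ for all $N$, $K$ and $\theta\in\Theta$. Moreover, there is an absolute constant $b$ such that, for all $N\ge3$ and all $K$,*
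$$K\left(1-\frac2{1+\sqrt{1+N/K}}\right)\le\inf_{T\text{ unbiased}}\ \sup_\Theta e(T,\theta)\le\sup_\Theta e(U,\theta)\le K\left(1-\frac2{b+\sqrt{N/K}}\right).$$

As $K/N\to0$, both ends equal $K\big(1-2\sqrt{K/N}+O(K/N)\big)$. Block randomisation is treated in Appendix A.

**Earlier work.** Kuipers and Moffa (2022, 2025), Miratrix et al. (2013) and Kelley and Wager (2026) compare particular adjusted estimators beyond leading order. Sudijono et al. (2026) and Aronow and Lopatto (2026) solve minimax problems for the risk itself, without subtracting an efficiency bound. Zeng et al. (2024) obtain minimax rates for discrete covariates with many levels. We are not aware of earlier sharp constants for the excess risk in this model.

The link between second-order minimaxity and eigenvalue problems goes back to Levit (1980, 1985) and Bickel (1981). Our integration by parts is of van Trees type (Gill and Levit, 1995), and the solvable $\operatorname{sech}^2$ potential is that of Pöschl and Teller (1933). The estimator $U$ builds on leave-one-out adjustment (Wu and Gagnon-Bartsch, 2018; Spiess, 2025) and on the square-root weight and Beta prior of Hodges and Lehmann (1950).

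## 3 Computing a lower bound

Write $\lambda=N/K$ and
$$D_z=n_{1z}-\xi n_z,\qquad\gamma_z=\sum_x\frac{1-\xi_x}{\xi_x^2}\,v_{xz},\qquad\gamma(\theta)=\sum_z\gamma_z.$$
Given the values of $Z$, the $D_z$ are independent, with mean $0$, variance $\xi_0\xi_1n_z$ and third moment $O(n_z)$. Since $E[1/(n_z+1)]\le1/(N\pi_z)$, we have uniformly on $\Theta_c$ that
$$p(n_z\le1)=O(1/\lambda),\qquad E[n_z^{-1};\,n_z>0]=O(1/\lambda).\tag{2}$$

**An identity.** Through each $\theta$ runs the least favourable curve $\theta(t)$, defined by
$$\dot\mu_{1z}=\frac{v_{1z}}{\xi_1},\qquad\dot\mu_{0z}=-\frac{v_{0z}}{\xi_0},\qquad\dot\pi_z=\pi_z(\tau_z-\tau).\tag{3}$$
These equations give a smooth flow on $\Theta$ for all real $t$. The score of the sample along the curve is
$$\Psi=\sum_{i=1}^N\left[\frac{X_i(Y_i-\mu_{1Z_i})}{\xi_1}-\frac{(1-X_i)(Y_i-\mu_{0Z_i})}{\xi_0}+\tau_{Z_i}-\tau\right],$$
with $E[\Psi^2]=N\sigma^2$. For an estimator $T$, put $f=N(T-\tau)-\Psi$. Collecting the terms that involve $\theta$ gives
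$$f=F+\sum_{x,z}\frac{D_z\mu_{xz}}{\xi_x},\qquad F=NT-\sum_i\left[\frac{X_iY_i}{\xi_1}-\frac{(1-X_i)Y_i}{\xi_0}\right],\tag{4}$$
where $F$ is a statistic. As $E[D_z]=0$, we have $E[\partial_tf]=0$ and so $\partial_tE[f]=E[f\Psi]$. Expanding $E[(\Psi+f)^2]$ yields
$$e(T,\theta)=E[f^2]+2\,\partial_tE[f].\tag{5}$$

For unbiased $T$ the last term vanishes, so $V[T]\ge\sigma^2/N$. Equality at a given $\theta$ holds for $\tau+\Psi/N$ with the tables frozen at that $\theta$. This estimator is unbiased everywhere, again because $E[D_z]=0$.

**A prior.** We place a prior on a thin tube around one curve. Let $t$ have density $\chi^2$. Independently, let the $3K$ variables $u_{xz}$ and $u_z$ each have density $\rho(u)\propto(1-u^2/\delta^2)^2$ on $[-\delta,\delta]$. Its Fisher information is $O(\delta^{-2})$. With $\eta_{xz}=\operatorname{logit}\mu_{xz}$, set
$$\eta_{1z}=u_{1z}+\frac t{\xi_1},\qquad\eta_{0z}=u_{0z}-\frac t{\xi_0},\qquad\pi_z\propto\exp\left[u_z+\sum_x\xi_x\log(1+e^{\eta_{xz}})\right].\tag{6}$$
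Varying $t$ alone follows (3). Since $\log(1+e^\eta)$ is 1-Lipschitz, $\pi_z\ge e^{-4\delta}/K$ for all $t$. The prior therefore lives on $\Theta_c$ when $\delta$ is small.

Let $\mathbb E$ denote the expectation over both prior and data. Integrating (5) by parts in $t$ gives
$$\mathbb E[e]=\mathbb E[f^2]-4\,\mathbb E[f\chi'/\chi].$$
For any $G$ with mean zero given the parameters, the inequality $\mathbb E[(f-G-2\chi'/\chi)^2]\ge0$ then implies
$$\mathbb E[e]\ge2\,\mathbb E[fG]-\mathbb E[G^2]-4\int\chi'^2.\tag{7}$$

**A test function.** The vector field
$$\partial_{xz}=\frac\partial{\partial u_{xz}}-\xi_x\mu_{xz}\frac\partial{\partial u_z}$$
has zero divergence. It moves $\eta_{xz}$ at unit speed and leaves all other entries of $\theta$ fixed. Applied to the logarithm of the joint density of parameters and data, it gives $A_{xz}+J_{xz}$, where
$$A_{xz}=\sum_{i:\,X_i=x,\,Z_i=z}(Y_i-\mu_{xz}),\qquad J_{xz}=\frac{\rho'}\rho(u_{xz})-\xi_x\mu_{xz}\frac{\rho'}\rho(u_z).$$
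With empty levels omitted from all sums, we choose
$$G=-\sum_{x,z}\frac{D_z}{\xi_x^2n_z}\,(A_{xz}+J_{xz}),$$
which has mean zero given the parameters. By (4), $\partial_{xz}f=D_zv_{xz}/\xi_x$. Integration by parts and (2) therefore give
$$\mathbb E[fG]=\sum_{x,z}\mathbb E\left[\frac{D_z^2v_{xz}}{\xi_x^3n_z}\right]=\mathbb E[\gamma]+O(K/\lambda).\tag{8}$$

Given the parameters and all values of $X$ and $Z$, the $A_{xz}$ are independent with mean $0$ and variance $n_{xz}v_{xz}$. Hence
$$\mathbb E[G^2]=\sum_{x,z}\mathbb E\left[\frac{D_z^2n_{xz}v_{xz}}{\xi_x^4n_z^2}\right]+\mathbb E\left[\Big(\sum_{x,z}\frac{D_zJ_{xz}}{\xi_x^2n_z}\Big)^2\right].\tag{9}$$
Since $n_{xz}=\xi_xn_z\pm D_z$, the first term differs from the sum in (8) only through terms in $D_z^3/n_z^2$. These contribute $O(K/\lambda)$. In the second term, different levels are uncorrelated given the parameters and $Z$, so by (2) it is $O(K\delta^{-2}/\lambda)$.

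**The bound.** When all $u$ vanish, $\gamma=Kg(t)$. The density $\rho$ is symmetric and $v_{xz}$ has a bounded second derivative in $\eta_{xz}$, so $\mathbb E[\gamma]=K\int g\chi^2+O(K\delta^2)$. Take $\delta=\lambda^{-1/4}$. None of the error terms depends on $\chi$, so we may optimise (7) over $\chi$. Once $\lambda$ exceeds a constant, every estimator satisfies
$$\sup_{\Theta_c}e(T,\theta)\ge\Lambda_K-O\big(K/\sqrt\lambda\big).\tag{10}$$

For unbiased $T$ we have $e=E[f^2]$, so (7) holds without its last term. Concentrating $\chi^2$ at $0$ then gives (10) with $Kg(0)$ in place of $\Lambda_K$.

### 3.1 The constant

For any $C^1$ function $h$,
$$\int(h^2+2h')\chi^2=\int(h\chi-2\chi')^2-4\int\chi'^2.$$
Consequently
$$\int\left(w\chi^2-4\chi'^2\right)\le\int(w+h^2+2h')\chi^2.\tag{11}$$
Equality holds for $\chi\propto\exp(\frac12\int h)$, provided that this function decays exponentially and $h,h'$ are bounded.

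Taking $h=-\epsilon\tanh t$ with small $\epsilon$ shows that $\Lambda_K<Kg(0)$. Stretching a fixed bump $\chi$ to width $L$ makes $\int g\chi^2$ of order $L^{-1}$ and $\int\chi'^2$ of order $L^{-2}$, so $\Lambda_1>0$. From its definition, $\Lambda_K/K$ increases to $g(0)$. The error in (10) is thus $o(\Lambda_K)$, which proves both lower bounds in Theorem 1.

If $\xi=\frac12$, then $g=\operatorname{sech}^2t$. Let $s=\sqrt{K+1}-1$, so that $s^2+2s=K$, and let $h=-s\tanh t$. Then
$$Kg+h^2+2h'=(K-2s)\operatorname{sech}^2t+s^2\tanh^2t=s^2.$$
By (11) and its equality case, $\Lambda_K=s^2$.

## 4 A shrunken estimator

### 4.1 Marginalisation and the combination

For $k\sim\mathrm{Bin}(n,\xi_x)$ we have the standard expansion
$$E[k^{-1};\,k>0]=\frac1{n\xi_x}+\frac{1-\xi_x}{(n\xi_x)^2}+O(n^{-3}),$$
and $p(k=0)$ is exponentially small. Given the values of $Z$, the $\hat\tau_z$ are independent, and so for $n_z\ge1$
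$$n_z^2\,V[\hat\tau_z\mid Z]=n_z\left(\frac{v_{1z}}{\xi_1}+\frac{v_{0z}}{\xi_0}\right)+\gamma_z+O(1/n_z).\tag{12}$$
Adding the variance of the conditional mean of $M$ gives, uniformly on $\Theta_c$,
$$e(M,\theta)=\gamma(\theta)+O(K/\lambda).\tag{13}$$

The maximum of $\gamma$ is $Kg(0)$, reached when all $\mu_{xz}=\frac12$. This proves the upper bound for unbiased estimators in Theorem 1. It also proves the unrestricted upper bound when $K\to\infty$, since then $\Lambda_K\sim Kg(0)$.

Now fix $K\ge2$. Expanding the variance of $R$ gives
$$NV[R]-\sigma^2\to\frac{V[\xi_0\mu_{1Z}+\xi_1\mu_{0Z}]}{\xi_0\xi_1}.$$
At any fixed $\theta\in\Theta_c$ where this limit is positive, the denominator in (1) is of order $N^{-1}$ and the numerator is $O(N^{-4})$. There $N^2V[P(\alpha^*)]-N\sigma^2\to\gamma(\theta)$. Such tables come arbitrarily close to $\mu_{xz}\equiv\frac12$, while $V[P(\alpha^*)]\le V[M]$ everywhere. This proves the last statement of Theorem 1.

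### 4.2 Equal allocation

Let $\xi=\frac12$ and $m_z=\mu_{0z}+\mu_{1z}-1$. Then
$$\gamma_z=\frac{v_{1z}}{\xi_1}+\frac{v_{0z}}{\xi_0}=1-m_z^2-\tau_z^2.\tag{14}$$
The number $a=1/(1+\sqrt{K+1})=s/K$ satisfies $1-2a=a^2K$. By (12), each occupied level contributes $(n_z+1-2a)\gamma_z+O(1/n_z)$ to $V[NS\mid Z]$.

The conditional mean of $N(S-\tau)$ is
$$\sum_i(\tau_{Z_i}-\tau)-a\sum_{z:\,n_z>0}\tau_z.$$
The first part has second moment $NV[\tau_Z]$, and the square of the second is at most $a^2K\sum_z\tau_z^2$. The cross term is $O(K/\lambda)$, because
$$E\Big[\mathbf 1_{n_z>0}\sum_i(\tau_{Z_i}-\tau)\Big]=p(n_z=1)\,(\tau_z-\tau).$$
Combining the terms and using (14),
$$e(S,\theta)\le a^2K\sum_z(\gamma_z+\tau_z^2)+O(K/\lambda)\le s^2+O(K/\lambda).$$
This completes the proof of Theorem 2.

### 4.3 Any allocation

Every sequence of values of $K$ has a subsequence that is constant or tends to infinity. It therefore remains to prove the unrestricted upper bound in Theorem 1 for fixed $K$.

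Let $\hat\theta\in\Theta$ be the empirical tables, with arbitrary entries for empty cells. For a smooth function $h$ on $\Theta$, consider $T=M+h(\hat\theta)/N$. As $M$ is unbiased,
$$e(T,\theta)=e(M,\theta)+E[h(\hat\theta)^2]+2E\big[(h(\hat\theta)-h(\theta))\,N(M-\tau)\big].$$
By (5) and (13), $N(M-\tau)=\Psi+O(1)$ in $L^2$. The difference $h(\hat\theta)-h(\theta)$ is within $O(1/N)$ in $L^2$ of its linearisation in the sample frequencies. The covariances of the linearised $\hat\mu_{xz}$ and $\hat\pi_z$ with $\Psi$ are the right-hand sides of (3). Writing $\dot h$ for the derivative along (3), we obtain uniformly on $\Theta_c$
$$e(T,\theta)=\gamma+h^2+2\dot h+o(1).\tag{15}$$
We need one function $h$ that works on all curves simultaneously.

**Lemma.** *Let $\gamma\ge0$ be smooth on $\Theta$, and let $\Lambda^*=\sup_\theta\mathcal L[\gamma(\theta(\cdot))]$. For every $\epsilon>0$ there is a smooth $h$ with $\gamma+h^2+2\dot h\le\Lambda^*+2\epsilon$ on $\Theta$.*

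*Proof.* Put $L=\Lambda^*+\epsilon>0$. Let $y_\theta$ solve
$$4y''=\big(L-\gamma(\theta(t))\big)y,\qquad y(0)=0,\qquad y'(0)=1.$$
If $y_\theta$ vanished at some $t_1>0$, its restriction to $[0,t_1]$ would satisfy $\int(\gamma y^2-4y'^2)=L\int y^2$, contradicting $L>\Lambda^*$. So $H_\theta=2y_\theta'/y_\theta$ is smooth in $(\theta,t)$ for $t>0$, and
$$\gamma(\theta(t))+H_\theta^2+2H_\theta'=L.$$

In particular $2H_\theta'\le L-H_\theta^2$. A value below $-\sqrt L$ would force a blow-up in finite time, and comparison gives $H_\theta(t)\le\sqrt L\coth(\sqrt L\,t/2)$. Thus $|H_\theta(t)|\le B$ for $t\ge1$, with $B$ depending only on $L$.

Take a smooth probability density $\omega$ with compact support in $[1,\infty)$, and define
$$h(\theta)=\int\omega(r)\,H_{\theta(-r)}(r)\,\mathrm dr.$$
Then $h(\theta(t))=\int\omega(r+t)H_{\theta(-r)}(r+t)\,\mathrm dr$, so $\dot h=\int(\omega H'+\omega'H)$. Jensen's inequality gives
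$$\gamma+h^2+2\dot h\le L+2B\int|\omega'|.$$
The last term is below $\epsilon$ when $\omega$ is wide enough. ∎

Along any curve (3), each $v_{xz}$ is either zero or a translate of $\frac14\operatorname{sech}^2(t/2\xi_x)$. Let $\chi^*$ be the symmetric decreasing rearrangement of $|\chi|$. For $w\ge0$ with rearrangement $w^*$, we have $\int w\chi^2\le\int w^*\chi^{*2}$ and $\int(\chi^{*\prime})^2\le\int\chi'^2$ (Lieb and Loss, 2001, Theorem 3.4 and Lemma 7.17). Applying the first inequality to each term of $\gamma$ shows that $\Lambda^*\le\mathcal L[Kg]=\Lambda_K$. The Lemma and (15) now complete the proof of Theorem 1.

## 5 An unbiased combination

Let $\xi=\frac12$, condition on the values of $Z$, and consider one level with $n\ge1$ observations. We drop the index $z$ and recode the data as
$$\varepsilon=2X-1,\qquad y=2Y-1,\qquad d=\varepsilon y.$$
Angle brackets denote averages of products over distinct observations at this level. For example, $\langle\varepsilon,y\rangle=\frac1{n(n-1)}\sum_{i\ne j}\varepsilon_iy_j$.

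For $n=1$ set $U_z=d$. For $n\ge2$ set
$$U_z=\langle d\rangle-c_1\langle\varepsilon,y\rangle+c_2\langle\varepsilon,\varepsilon,d\rangle,$$
where
$$c_1=\beta_n\frac{n-1}n,\qquad c_2=\beta_n\frac{n-2}{3n},\qquad\beta_n=\frac n{n-1+\sqrt{n-1}}\le1.$$
The last term of $U_z$ is absent when $n=2$. The first two terms combine the unadjusted estimator $\langle d\rangle$ with its leave-one-out adjusted version, using the known weight $1-c_1=1/(1+\sqrt{n-1})$. The third term controls the variance when the effect is large. Finally, $U=\sum_zn_zU_z/N$.

**The variance.** Write $y=m+\tau\varepsilon+y'$ and $d=\tau+m\varepsilon+d'$. Both residuals have mean zero given $\varepsilon$, and by (14) both have variance $\gamma_z$. Then
$$U_z-\tau=\langle d'\rangle+(1-c_1)m\langle\varepsilon\rangle+(c_2-c_1)\tau\langle\varepsilon,\varepsilon\rangle-c_1\langle\varepsilon,y'\rangle+c_2m\langle\varepsilon,\varepsilon,\varepsilon\rangle+c_2\langle\varepsilon,\varepsilon,d'\rangle.$$
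The six averages have mean zero, so $U$ is unbiased. They are also uncorrelated, with variances
$$\frac{\gamma_z}n,\quad\frac1n,\quad\frac2{n(n-1)},\quad\frac{\gamma_z}{n(n-1)},\quad\frac6{n(n-1)(n-2)},\quad\frac{2\gamma_z}{n(n-1)(n-2)}.$$
Using $1-c_1=\beta_n\sqrt{n-1}/n$, we find
$$\begin{aligned}\frac{n^2V[U_z\mid Z]-n\gamma_z}{\beta_n^2}={}&\gamma_z\left[\frac{n-1}n+\frac{2(n-2)}{9n(n-1)}\right]+\tau^2\left[\frac89+\frac2{9n(n-1)}\right]\\&+m^2\left[\frac{n-1}n+\frac{2(n-2)}{3n(n-1)}\right].\end{aligned}$$
Each bracket is at most $1$, and $\gamma_z+\tau^2+m^2=1$. For $n=1$, the numerator on the left is $m^2\le1$. Summing over levels gives
$$e(U,\theta)\le\sum_zE[\varphi(n_z)]\le K,$$
where $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(n)=\beta_n^2$ for $n\ge2$.

**The second term.** Put $l=N\pi_z$. We claim that, for $N\ge3$ and a suitable absolute constant $b$,
$$E[\varphi(n_z)]\le1-\frac2{b+\sqrt l}.$$
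We have $\varphi(n)\le1-2/\sqrt{n+1}+O(1/(n+1))$. Jensen's inequality and $E[1/(n_z+1)]\le1/l$ then prove the claim for $l$ above some absolute constant $l_0$.

For $l\le l_0$ there are two cases. If $\pi_z\le\frac12$, then $p(n_z=0)\ge4^{-l_0}$. Otherwise $3\le N\le2l_0$ and $p(n_z=N)\ge4^{-l_0}$, with $\varphi(N)<1$. In both cases $E[\varphi(n_z)]$ is bounded away from $1$, so the claim holds after enlarging $b$.

The right-hand side of the claim is concave in $l$, and the average of $l$ over levels is $\lambda$. The upper bound in Theorem 3 follows.

**The lower bound.** Take $\pi$ uniform, and let $\mu_{0z}=\mu_{1z}=\mu_z$ be independent $\mathrm{Beta}(\nu/2,\nu/2)$ variables. For unbiased $T$, equations (4) and (5) give $e=E[(F+4\sum_zD_z\mu_z)^2]$.

The $\mu_z$ remain independent given the data. Their posterior variances do not involve $X$, and have mean $\nu/[4(\nu+1)(\nu+n_z)]$ given $n_z$. Therefore
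$$\mathbb E[e]\ge16\sum_z\mathbb E\big[D_z^2\,V[\mu_z\mid\text{data}]\big]=\frac{K\nu}{\nu+1}E\left[\frac{n_z}{\nu+n_z}\right].$$
With $n'\sim\mathrm{Bin}(N-1,1/K)$, the last expectation equals $\lambda E[1/(\nu+1+n')]$, which is at least $\lambda/(\nu+1+\lambda)$. Choosing $\nu=\sqrt{1+\lambda}$ gives $\mathbb E[e]\ge K(\nu-1)/(\nu+1)$. This completes the proof of Theorem 3.

## 6 Conclusions

For a fair coin and $K=o(N)$, the worst-case cost of learning the covariate adjustment on $\Theta_c$ is asymptotically $K/N^2$ without bias and $(\sqrt{K+1}-1)^2/N^2$ with it. Combining adjusted and unadjusted estimators reduces the unbiased cost by a fraction $2\sqrt{K/N}$, to leading order, and no unbiased method removes more. Subtracting a constant from each level count changes the leading constant for every fixed $K$.

These are worst-case statements, and $S$ does not improve on $M$ for every table. We have not determined the sharp constant when $K$ is proportional to $N$. Nor have we found it for biased estimators when $K$ is fixed and some levels have probability of order $1/N$.

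## Appendix A. Excess risk when $X$ is fixed

Now let exactly $N^1=\xi N$ observations be treated. We fix $K\ge2$ and a rational $\xi$, and let $N$ run through the values for which $\xi N$ is an integer. In this appendix we redefine
$$\gamma(\theta)=\sum_z(1-\pi_z)\gamma_z,\qquad\Lambda^*=\sup_{\theta\in\Theta}\mathcal L[\gamma(\theta(\cdot))].$$
The weights $1-\pi_z$ sum to $K-1$, which suggests replacing $K$ by $K-1$ in Theorem 2. However, the weights change along the curves (3), and for small $K$ this matters.

**Theorem 4.** *As $c\to0$, both the lower and upper limits in $N$ of $\inf_T\sup_{\Theta_c}e(T,\theta)$ tend to $\Lambda^*$. If $\xi=\frac12$, then*
$$\Lambda^*=(\sqrt K-1)^2\quad\text{for }K\ge9,$$
$$(\sqrt K-1)^2<\Lambda^*\le(\sqrt{K+1}-1)^2\quad\text{for }2\le K\le8.$$
*For $\xi=\frac12$ and $K\ge9$, the limit in $N$ equals $(\sqrt K-1)^2$ for every $c\in(0,1)$.*

### A.1 Asymptotics

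Each summand of $\Psi$ has mean zero given $X_i$, and still $E[D_z\mid Z]=0$. So (4), (5), (7), (9) and the first equality in (8) are unchanged. Given $n_z$, the count $n_{1z}$ is now hypergeometric, with
$$E[D_z^2\mid n_z]=\xi_0\xi_1n_z\,\frac{N-n_z}{N-1}.$$

**The lower bound.** Adding constants to the $u_{xz}$ and $u_z$ in (6) centres the prior on any chosen interior curve. For compactly supported $\chi$, the prior lives on $\Theta_c$ for some $c>0$.

Fix $\delta$ and let $N\to\infty$. The sum in (8) and the first term of (9) both tend to $\mathbb E[\gamma]$. The second term of (9) tends to $0$ by the Cauchy–Schwarz inequality. Letting $\delta\to0$ in (7) gives the lower bound
$$\int\left(\gamma(\theta(t))\chi^2-4\chi'^2\right)\mathrm dt.$$
This is continuous in $\theta$ for fixed $\chi$, so its supremum over $\chi$ and interior $\theta$ is $\Lambda^*$. The original centring in (6) is available for every $c$. It has $\gamma=(K-1)g$, and so gives the bound $\Lambda_{K-1}$.

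**The upper bound.** For $T=M$, up to an exponentially small error in $L^2$,
$$f=-\sum_{x,z}\frac{D_z(\hat\mu_{xz}-\mu_{xz})}{\xi_x}.$$
Hence, uniformly on $\Theta_c$,
$$e(M,\theta)=E[f^2]=\sum_{x,z}E\left[\frac{D_z^2v_{xz}}{\xi_x^2n_{xz}};\,n_{xz}>0\right]+o(1)=\gamma(\theta)+o(1).$$
Equation (15) follows as before, and the Lemma gives the upper bound $\Lambda^*$ for every $c$.

### A.2 Nine levels

Let $\xi=\frac12$, $k=K-1$ and $s=\sqrt K-1$, so that $s^2+2s=k$. We have shown that $\Lambda^*\ge\Lambda_{K-1}=s^2$. Since $1-\pi_z\le1$, Section 4.3 also gives $\Lambda^*\le\Lambda_K$.

Take
$$h=-\frac sk\sum_z(1-\pi_z)\tau_z,\qquad Q=\min_r\sum_z(1-\pi_z)(\tau_z-r)^2.$$
By (3) and (14), $\dot\tau_z=\gamma_z=1-m_z^2-\tau_z^2$. Substituting,
$$\gamma+h^2+2\dot h=s^2-\frac{s^2}k\sum_z(1-\pi_z)m_z^2+\frac sk\big(2V[\tau_Z]-sQ\big).\tag{16}$$

**At least nine levels.** For any $r$, put $x_z=\tau_z-r$. The Cauchy–Schwarz inequality gives
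$$V[\tau_Z]=\sum_{z<z'}\pi_z\pi_{z'}(x_z-x_{z'})^2\le\sum_{z<z'}(\pi_z+\pi_{z'})(\pi_{z'}x_z^2+\pi_zx_{z'}^2)\le\sum_z(1-\pi_z)x_z^2.$$
Thus $V[\tau_Z]\le Q$. For $K\ge9$ we have $s\ge2$, so (16) is at most $s^2$ throughout $\Theta$. By (11), $\Lambda^*=s^2$. By (15), the estimator $M+h(\hat\theta)/N$ attains this value.

**At most eight levels.** Now $s<2$. Consider the solution of (3) on which all $m_z=0$ and
$$\tau_1=\tanh(t-a),\qquad\tau_2=\tanh(t+a),\qquad\pi_1:\pi_2=\cosh(t-a):\cosh(t+a),$$
with $\pi_z=0$ and $\tau_z=\tanh t$ at any remaining levels.

As $a\to0$, both $\pi_1$ and $\pi_2$ are $\frac12+O(a)$. Both $V[\tau_Z]$ and $Q$ are then $a^2\operatorname{sech}^4t+O(a^3)$, uniformly in $t$. Along this curve, (16) becomes
$$s^2+\frac{s(2-s)}k\,a^2\operatorname{sech}^4t+O(a^3).$$
Also $h=-s\tanh t+O(a)$, so $\chi\propto\exp(\frac12\int h)$ decays exponentially, uniformly for small $a$. By the equality case of (11), $\Lambda^*$ is at least the $\chi^2$-weighted mean of the last display. For small $a>0$ this mean exceeds $s^2$, which completes the proof of Theorem 4.
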